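# Parent Assignment Is Complete for Three Classes, Depending on the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parent assignment problem asks for the subset of attributes that best explains a target attribute, as measured by a penalized likelihood cost. Koivisto (COLT 2006) proved that the problem is LOGSNP-hard for the MDL and AIC costs. He left open whether it is LOGSNP-complete and what its precise complexity is. We give matching upper and lower bounds, which turn out to depend on the precision required. Approximating the optimum to any constant ratio is LOGSNP-complete. In particular, an oracle for dominating sets of logarithmic size yields a polynomial-time approximation scheme for arbitrary noisy data. Approximating it to within one bit is complete for the maximization version of LOGNP. Finding the exact optimum is complete for the class with two counting quantifiers. The upper bounds use randomized reductions, and the last hardness result uses polynomial advice. The other hardness results are deterministic. They show that computing the V-C dimension reduces to parent assignment, which is therefore not LOGSNP-complete unless LOGSNP = LOGNP.

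## 1 Introduction

A basic step in learning a Bayesian network from data is to choose the parents of a single attribute. When the order of the attributes is known, it is the only step [1]. Under the MDL (or BIC) and AIC costs, an optimal parent set for $m$ observations of $n$ binary attributes has $O(\log m)$ members. Exhaustive search thus takes quasi-polynomial time, and NP-completeness is not the right tool for classifying the problem.

Papadimitriou and Yannakakis [2] introduced two classes for such problems. The smaller, LOGSNP, has Log Dominating Set as a complete problem. The larger, LOGNP, has V-C Dimension as a complete problem. Koivisto [3] showed that parent assignment is LOGSNP-hard, even to approximate to a ratio less than 2. He asked whether the problem is LOGSNP-complete and left its precise characterization open. To our knowledge, it has not since been shown complete for any class.

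The question has a concrete meaning. In the hard instances of [3], the target is a deterministic function of its parents, and the only difficulty is to find few attributes that separate the positive observations from the negative ones. General instances involve noise, and one must trade the penalty against an entropy. Does this make the search any harder?

We show that the answer depends on the precision. Writing OPT for the minimum cost, each task below is complete for the class beside it. The symbol $\mathsf C$ denotes a counting quantifier; definitions are in Sect. 2.

| Required cost | Class | Prefix | An equivalent problem |
|---|---|---|---|
| $\rho\cdot\mathrm{OPT}$, any fixed $\rho>1$ | LOGSNP | $\exists s\,\forall x\,\exists j$ | dominating set of logarithmic size |
| $\mathrm{OPT}+1$ | MAXLOGNP | $\exists s\,\mathsf Cx\,\exists y\,\forall j$ | growth function at a logarithmic argument |
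| $\mathrm{OPT}$ | LOGC₂ | $\exists s\,\mathsf Cx\,\mathsf Cy\,\forall j$ | least training error with logarithmically many attributes |

The three upper bounds use randomized reductions. The first two hardness results use deterministic reductions. The third uses a deterministic reduction with an advice string, which depends only on the input length and can be checked in polynomial time.

By the first row, noise adds no difficulty if a relative error of one percent is acceptable. The second row answers the question of [3] in the negative unless LOGSNP = LOGNP, because MAXLOGNP contains LOGNP. The third row gives the requested characterization.

Much of the argument rests on one identity: the negative maximum log-likelihood is an integral of the expected number of collisions in a random subsample of the data. Sampling from this integral gives the first two upper bounds. Combining it with a polynomial that vanishes to high order at 1 shows that the low-order bits of the likelihood can count exactly.

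Section 2 introduces the costs and the classes. Sections 3, 4, and 5 treat the three rows of the table in turn, and Sect. 6 justifies its last column. Related work and open problems are discussed in Sect. 7.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $[E]$ for the indicator of a condition $E$.

### 2.1 The Costs and the Problems

We use the setting of [3]. The input is a 0-1 matrix $X$ with $m\ge2$ rows and $n\ge 2$ columns. The last entry of a row is its *label*. A set $S\subseteq\{1,\dots,n-1\}$ partitions the rows into *cells* according to the pattern $u$ that they show on $S$. Let $a_u$ and $b_u$ be the numbers of rows in cell $u$ with labels 0 and 1. The cell has a *collision* if both are positive. With $0\log 0=0$, put
$$\varphi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
This function is nondecreasing in each argument, vanishes when $ab=0$, and satisfies $\varphi(a,b)\le a+b$ and $\varphi(r,r)=2r$. The cost of $S$ is
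$$\gamma(S)=\alpha(m,|S|)+\beta(S),\qquad \beta(S)=\sum_u\varphi(a_u,b_u),$$
where $\alpha(m,k)=2^{k-1}\lceil\log m\rceil$ for MDL and $\alpha(m,k)=2^k$ for AIC. All our results hold for both costs. We only use that $2\alpha(m,k)$ is an easily computed integer and that
$$\alpha(m,k)=2^k\alpha(m,0),\qquad 1/2\le\alpha(m,0)\le\log m. \tag{1}$$

Min Parent Assignment asks for a set of minimum cost OPT. Its decision version, Parent Assignment, asks whether $\mathrm{OPT}\le t$ for a rational $t$ given in binary.

Since $\mathrm{OPT}\le\gamma(\emptyset)\le 2m$, an optimal set satisfies $2^{|S|}\le4m$. For sets of this size, $2\gamma(S)$ is the logarithm of a rational with polynomially many bits. Two such costs can therefore be compared exactly in polynomial time.

### 2.2 Counters and Complexity Classes

A *space* is a product $D=D_1\times\dots\times D_k$ of nonempty, explicitly listed sets. An instance over $D$ is always padded to length at least $2^k$, so the dimension is at most logarithmic in the length.

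A *box* is a set $B=B[1]\times\dots\times B[k]$ with $B[j]\subseteq D_j$. We identify it with its indicator function. A *counter* is a function $c=B_1+\dots+B_M$ on $D$, given as a list of boxes with repetitions allowed.

Sums and products of two counters are counters, as are nonnegative integer constants given in unary. The complement $1-B$ of a box is a counter with $k$ boxes, one for each possible first coordinate at which a point leaves $B$. We consider three problems.

- **Avoid.** Given a counter $c$, is there a point $s\in D$ with $c(s)=0$?
- **Max Nonzero.** Given counters $c_1,\dots,c_q$ and an integer $T$, is there a point $s$ with $\sum_x[c_x(s)\ge1]\ge T$?
- **Max Threshold.** Given also nonnegative integers $\theta_1,\dots,\theta_q$, is there a point $s$ with $\sum_x[c_x(s)\ge\theta_x]\ge T$?

The classes LOGSNP and LOGNP consist of the problems that reduce in polynomial time to problems of the respective forms
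$$\exists s\ \forall x\ \exists j\ \chi(I,s_j,x,j)\qquad\text{and}\qquad \exists s\ \forall x\ \exists y\ \forall j\ \chi(I,s_j,x,y,j).$$
Here $I$ is the input relation, $s$ is a sequence of logarithmically many elements, $x$ and $y$ are tuples of fixed length, and $\chi$ is quantifier-free [2].

Once $x$ and $y$ are fixed, the conditions $\forall j\,\neg\chi$ and $\forall j\,\chi$ define boxes. Conversely, lists of boxes can be stored in a relation that tells which values lie on which sides; the ranges are made equal by repetitions, dummy coordinates, and empty boxes. Hence Avoid is LOGSNP-complete, and Max Nonzero with $T=q$ is LOGNP-complete.

**Theorem 1 ([2]).** *Log Dominating Set, which asks whether a directed graph on $n$ nodes has a dominating set of size $\log n$, is LOGSNP-complete. V-C Dimension, which asks whether an explicitly given set system shatters a set of a given size, is LOGNP-complete.*

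We define **MAXLOGNP** and **LOGC₂** as the classes of problems that reduce to Max Nonzero and Max Threshold, respectively, by polynomial-time many-one reductions. The first replaces $\forall x$ in the definition of LOGNP by counting, as in the definition of MAX NP [4]. The second also replaces $\exists y$ by a counting quantifier in the sense of Wagner [5]. We have
$$\mathrm{LOGSNP}\subseteq\mathrm{LOGNP}\subseteq\mathrm{MAXLOGNP}\subseteq\mathrm{LOGC}_2 ,$$
and every problem in these classes can be solved in quasi-polynomial time.

We call a search task *complete* for a class if it is hard for the class and can be solved in polynomial time with an oracle from the class. Each theorem specifies the kind of reduction. An oracle for any of the three problems above also finds a suitable point, since we can fix the coordinates one at a time.

The following notation is used in all our upper bounds. Given $X$, fix $k\ge1$ with $2^k\le4m$, and let $D=\{1,\dots,n-1\}^k$. A point $s\in D$ is a list of columns, and $\beta(s)$ denotes the value of $\beta$ on the set of these columns. The points at which a given row shows a given pattern $u\in\{0,1\}^k$ form a box. Thus $a_u$ and $b_u$ are counters on $D$. Put
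$$N=4mn,\qquad \ell=\lceil\log N\rceil,\qquad\text{so that}\quad k\le\ell,\quad |D|\le N^{\ell}.$$

Our algorithms minimize $\beta$ over $D$, exactly or approximately, for every such $k$. They return the cheapest set found, or the empty set if that is cheaper. Repeated columns only lower the penalty, so it suffices to analyze the run in which $k$ is the size of an optimal set.

### 2.3 Changing Signs

Costs add up over cells, but our reductions also need to subtract. The next lemma allows this for every function of a counter.

**Lemma 1.** *Given a counter $c=B_1+\dots+B_M$, one can construct in polynomial time counters $\bar c_1,\dots,\bar c_M$ such that, at every point, $(c,\bar c_1,\dots,\bar c_M)$ is a permutation of $(0,1,\dots,M)$. Consequently, for every function $f$,*
$$-f(c)=\sum_{i=1}^M f(\bar c_i)-\sum_{r=0}^M f(r).$$

*Proof.* Let $\bar c_i=B_1+\dots+B_{i-1}+(M-i+1)(1-B_i)$, and fix a point. If $B_i=1$, then $\bar c_i$ is the number of ones among $B_1,\dots,B_{i-1}$. These indices give the values $0,\dots,c-1$. If $B_i=0$, then $\bar c_i$ is $M$ minus the number of zeros among $B_1,\dots,B_{i-1}$. These indices give the values $M,M-1,\dots,c+1$. □

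An *equality test* is a function $[c=r]$, where $c$ is a counter and $r\ge0$ is an integer given in unary.

**Lemma 2.** *Let all coefficients below be integers of either sign, given in unary.*

*(a) A linear combination of functions $[c\ge1]$ can be minimized in polynomial time with an oracle for Max Nonzero.*

*(b) A polynomial of degree at most two in equality tests can be minimized in polynomial time with an oracle for Max Threshold.*

*In both cases, the decision version reduces to the oracle problem by a many-one reduction.*

*Proof.* To handle a combination of functions $[c\ge\theta]$, negate it, remove the negative coefficients by Lemma 1, and replace the positive ones by repetition. This adds a known constant and does not change the thresholds. Part (a) follows.

For (b), observe that $[c=r][c'=r']=[c+Lc'=r+Lr']$ whenever $L$ exceeds both $r$ and the number of boxes of $c$. Also, $[c=r]=[c\ge r]-[c\ge r+1]$. □

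## 3 Approximating to a Constant Ratio Is LOGSNP-Complete

An oracle for Avoid can tell whether some parent set has no collision at all. To make it measure the likelihood, we look for collisions in random subsamples.

**Lemma 3.** *For all real $a,b\ge0$,*
$$\varphi(a,b)\ln2=\int_0^\infty(1-e^{-\lambda a})(1-e^{-\lambda b})\,\frac{d\lambda}{\lambda^2}. \tag{2}$$

*Proof.* Write $1-e^{-\lambda a}=\int_0^a\lambda e^{-\lambda t}\,dt$ and exchange the integrals, whose integrand is nonnegative. By Frullani's formula, the inner integral is
$$\int_0^\infty\bigl(e^{-\lambda t}-e^{-\lambda(t+b)}\bigr)\frac{d\lambda}{\lambda}=\ln\frac{t+b}{t}.$$
Integrating over $0<t<a$ gives the claim. □

**Lemma 4.** *Given $X$, $k$, and $\eta\in(0,1]$, one can sample in time $\mathrm{poly}(N,1/\eta)$ a counter $c$ on $D$ such that $p(s)=\Pr[c(s)\ne0]$ satisfies*
$$|\beta(s)-\Lambda p(s)|\le\eta\qquad\text{and}\qquad p(s)\le1/4\qquad\text{for all }s\in D .$$
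*Here $\Lambda$ is an explicit number with $4\le\Lambda\le\mathrm{poly}(m/\eta)$.*

*Proof.* Let $J=\lceil24m/\eta\rceil$, $Z=m^2J$, and $\Lambda=2^kZ/\ln2$. Choose $u$ uniformly from $\{0,1\}^k$ and $z$ uniformly from $\{1/J,2/J,\dots,Z\}$. Keep each row independently with probability $1-e^{-1/z}$. Let $c$ be the product of the counters $a_u$ and $b_u$ formed from the kept rows only.

Given $u$ and $z$, the probability that $c(s)\neq0$ is
$$\psi_u(z)=\bigl(1-e^{-a_u(s)/z}\bigr)\bigl(1-e^{-b_u(s)/z}\bigr),$$
where $a_u(s)$ and $b_u(s)$ refer to the full data. Substituting $z=1/\lambda$ in (2) gives $\int_0^\infty\psi_u=\varphi(a_u(s),b_u(s))\ln2$.

The function $\psi_u$ is nonincreasing and bounded by $\min\{1,m^2/z^2\}$. Hence the sum $J^{-1}\sum_{i=1}^{ZJ}\psi_u(i/J)$ differs from the integral by at most $1/J+m^2/Z=2/J$. Summing over $u$ yields
$$|\beta(s)-\Lambda p(s)|\le\frac{2^{k+1}}{J\ln2}\le\frac{12m}{J}\le\frac\eta2 .$$

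To sample with fair coins, round the probability of keeping a row to within $\eta/(2m\Lambda)$. This changes $\Lambda p(s)$ by at most $\eta/2$. Finally, $\beta(s)\le m$ and $\Lambda\ge24m^3$ give $p(s)\le1/4$. □

We call such a counter a *test*. Estimating $p$ on all of $D$ may take polynomially many tests, whereas the oracle can guess only $O(\log^2N)$ bits. We therefore merge the tests into $O(\log^2N)$ batches and let the oracle guess which batches vanish.

**Lemma 5.** *Fix a rational $\varepsilon\in(0,1]$ and use the tests of Lemma 4 with $\eta=\varepsilon$. Given a rational $\tau$ with $\min_sp(s)\le\tau\le1/2$ and $\tau>0$, one can find, with probability at least $1-2N^{-3}$, a point $s$ with $p(s)\le(1+\varepsilon)\tau$. This takes time $N^{O(1/\varepsilon^2)}\mathrm{poly}(1/\tau)$ with an oracle for Avoid.*

*Proof.* A *batch* is the sum of $b=\lceil1/\tau\rceil$ independent tests. It vanishes at $s$ with probability $(1-p(s))^b$. Put $\pi=(1-\tau)^b\ge1/8$. Call $s$ *good* if $p(s)\le\tau$, and *bad* if $p(s)>(1+\varepsilon)\tau$.

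A batch vanishes at a good point with probability at least $\pi$. Since $1-(1+\varepsilon)\tau\le(1-\tau)(1-\varepsilon\tau)$, it vanishes at a bad point with probability at most $\pi e^{-\varepsilon}$. Choose a rational $\pi'$ in the middle third of the interval between these two numbers. Its distance from each is at least $\varepsilon/48$.

Let $C=\lceil2(48/\varepsilon)^2\rceil$. Draw independent batches $e_{g,i}$ for $1\le g\le\ell$ and $1\le i\le C\ell$. Say that $s$ *passes round* $g$ if at least $\pi'C\ell$ of the batches $e_{g,i}$ vanish at $s$. By Hoeffding's inequality, a good point fails a given round with probability at most $e^{-4\ell}\le N^{-4}$. The same bound holds for a bad point passing it. So, except with probability
$$\ell N^{-4}+N^\ell N^{-4\ell}\le2N^{-3},$$
a fixed good point passes all rounds and no bad point does.

Add $\ell$ coordinates $I_1,\dots,I_\ell$ to the space. Each ranges over the subsets of $\{1,\dots,C\ell\}$ with at least $\pi'C\ell$ elements. The new space has dimension at most $2\ell$, and each new coordinate has at most $(2N)^C$ values. The function
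$$\sum_{g,i}\,[i\in I_g]\;e_{g,i}(s)$$
is a counter on this space. A point $s$ extends to a zero of this counter exactly when it passes all rounds. The oracle finds such a zero. □

**Theorem 2.** *For every constant $\rho>1$, approximating Min Parent Assignment to the ratio $\rho$ is LOGSNP-hard under deterministic reductions. It can be done in randomized polynomial time with an oracle for Log Dominating Set.*

*Proof.* For the upper bound, the oracle solves Avoid by Theorem 1. Run the algorithm of Lemma 5 for each $\tau=(1+\varepsilon)^i\varepsilon/\lceil\Lambda\rceil\le1/2$, where $i=0,1,\dots$

Let $p^*$ and $\beta^*$ be the minima of $p$ and $\beta$ over $D$. Since $p^*\le1/4$, one of the values tried satisfies $p^*\le\tau\le(1+\varepsilon)p^*+\varepsilon/\Lambda$. With probability at least $1-2N^{-3}$, that run returns a point with
$$\beta(s)\le(1+\varepsilon)\Lambda\tau+\varepsilon\le(1+\varepsilon)^2(\beta^*+\varepsilon)+3\varepsilon\le(1+3\varepsilon)\beta^*+7\varepsilon .$$
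As $\mathrm{OPT}\ge1/2$, the cost returned is at most $(1+17\varepsilon)\mathrm{OPT}$. It remains to choose $\varepsilon\le(\rho-1)/17$.

For hardness, we apply the reduction idea of [3] to $t$ disjoint copies of an instance of Avoid, where $2^t>\rho$. Let the instance have dimension $k$ and counter $c$. The columns are the triples $(i,j,v)$ with $i\le t$, $j\le k$, and $v\in D_j$. There is an all-zero row with label 1. For each $i$, the following sets have their indicator rows, with label 0:

- the set $\{(i,j,v):v\in D_j\}$, for each $j$;
- the set $\{(i,j,v):j\le k,\ v\notin B[j]\}$, for each box $B$ of $c$.

Repeat every row $r$ times, where $r$ is polynomially bounded and $2r\ge\alpha(m,tk+t)$. This is possible by (1).

A parent set that misses one of the listed sets has a collision and costs at least $2r$. Meeting all the sets of one copy takes at least $k$ columns, and $k$ columns suffice exactly when $c$ has a zero. Thus $\mathrm{OPT}\le\alpha(m,tk)$ for a positive instance, and $\mathrm{OPT}\ge2^t\alpha(m,tk)$ for a negative one. □

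## 4 Approximating to Within One Bit Is MAXLOGNP-Complete

We next show how to build data with a prescribed cost function. Let
$$h(a)=\varphi(a,1)=(a+1)\log(a+1)-a\log a .$$
An *$h$-sum* is a function $\Phi=\sum_xw_x\,h(c_x)$, where the $c_x$ are counters on a common space and the $w_x$ are integers of either sign, given in unary.

**Lemma 6.** *Given an $h$-sum $\Phi$ on a space $D$, one can construct in polynomial time a matrix $X$ with the following properties.*

*(a) Each $s\in D$ corresponds to a parent set $S(s)$, from which $s$ can be read off, and $\gamma(S(s))=\Phi(s)+\kappa$. The constant $\kappa$ can be computed to polynomially many bits in polynomial time.*

*(b) Every other parent set costs at least $\mathrm{OPT}+2$.*

*Proof.* By Lemma 1 and repetition, we may assume, up to an explicit additive constant, that $\Phi=\sum_{x=1}^qh(c_x)$ with $q\ge1$. Let $W$ be $q$ plus the total number of boxes. Let $k$ be the dimension of $D$, and let $K$ be least with $2^{K-k}\ge4(W+2)$. Then $K\ge4$, and $2^K$ is polynomially bounded.

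The candidate parents form $K$ *groups*. For $j\le k$, group $j$ has a column $(j,v)$ for each $v\in D_j$. Each of the other $K-k$ groups is a single *address column*. Give each counter its own address, a string of $K-k$ bits beginning with 11.

There are $W$ *main rows*. Those of the counter $c_x$ carry its address in the address columns. They are:

- one *marked row*, with label 1 and with 0 in every column $(j,v)$;
- for each box $B$ of $c_x$, one *box row*, with label 0 and with $[v\notin B[j]]$ in column $(j,v)$.

There are also *guard rows*, each repeated $4^K$ times. They are the all-zero row with label 1, and the indicator row of each group with label 0. Thus $m\le(K+2)4^K$, and $\log m\le2^K$.

Let $S(s)$ consist of the address columns and the columns $(j,s_j)$. These are exactly the sets with one column from each group. On such a set, the all-zero guard row shows no ones, the other guard rows show a single one, and the main rows show at least two. So no guard row lies in a cell with a collision.

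Main rows with different addresses lie in different cells. A box row of $c_x$ shares the cell of the marked row of $c_x$ exactly when its box contains $s$. Therefore
$$\beta(S(s))=\sum_x\varphi(c_x(s),1)=\Phi(s)\le W,$$
which proves (a).

Any other set either misses a group or has more than $K$ columns. In the first case, two guard rows collide, and the cost is at least $2\cdot4^K\ge2\alpha(m,K)$ by (1). In the second case, the penalty alone is at least $2\alpha(m,K)$. Since $\alpha(m,K)\ge2^{K-1}\ge W+2$ and $\mathrm{OPT}\le\alpha(m,K)+W$, part (b) follows. □

The function $h$ vanishes at 0 and otherwise behaves like a logarithm. A difference of two of its values therefore detects whether a counter is zero.

**Lemma 7.** *For integers $a\ge0$ and $L\ge1$, we have $\bigl|h(2La)-h(La)-[a\ge1]\bigr|\le2/L$.*

*Proof.* The case $a=0$ is clear. For $y\ge1$ we have $h(y)=\log y+(y+1)\log(1+1/y)$. The last term lies between $\log e$ and $(1+1/y)\log e$. Apply this with $y=La$ and $y=2La$. □

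**Theorem 3.** *Finding a parent set of cost at most $\mathrm{OPT}+1$ is MAXLOGNP-hard under deterministic reductions, and Parent Assignment is MAXLOGNP-hard under deterministic many-one reductions. Conversely, for $\eta\in(0,1]$, a parent set of cost at most $\mathrm{OPT}+\eta$ can be found in randomized time $\mathrm{poly}(m,n,1/\eta)$ with an oracle for Max Nonzero.*

*Proof.* Take an instance of Max Nonzero, and let $\nu(s)$ be the number of counters that are nonzero at $s$. Put $L=8q$ and apply Lemma 6 to
$$\Phi=3\sum_x\bigl(h(Lc_x)-h(2Lc_x)\bigr).$$
By Lemma 7, $|\Phi+3\nu|\le3/4$ everywhere. If $s$ does not maximize $\nu$, then $\gamma(S(s))\ge\mathrm{OPT}+3/2$. Hence every set of cost at most $\mathrm{OPT}+1$ has the form $S(s)$ for a maximizer $s$.

Moreover, $\mathrm{OPT}\le\kappa-3T+3/4$ for a positive instance, and $\mathrm{OPT}\ge\kappa-3T+9/4$ for a negative one. Any rational $t$ strictly between these numbers gives a many-one reduction.

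For the upper bound, use Lemma 4 with accuracy $\eta/4$ and draw $O((\Lambda/\eta)^2\ell^2)$ independent tests. By Hoeffding's inequality and a union bound over $D$, with high probability the fraction of tests that are nonzero at $s$ is within $\eta/(4\Lambda)$ of $p(s)$ for every $s$. Then $\Lambda$ times this fraction is everywhere within $\eta/2$ of $\beta$. Lemma 2(a) finds a minimizer of the fraction, and this point minimizes $\beta$ to within $\eta$. □

**Corollary 1.** *For the MDL and AIC costs, V-C Dimension reduces to Parent Assignment in deterministic polynomial time. If Parent Assignment belongs to LOGSNP, then* $\mathrm{LOGSNP}=\mathrm{LOGNP}=\mathrm{MAXLOGNP}$.

Since $1/2\le\mathrm{OPT}\le2m$, Theorem 3 also settles the dependence on the accuracy in Theorem 2. A randomized polynomial-time approximation scheme exists if and only if LOGSNP ⊆ BPP. A fully polynomial one exists if and only if MAXLOGNP ⊆ BPP.

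## 5 Exact Parent Assignment Is LOGC₂-Complete

### 5.1 The Likelihood Can Count

Lemma 7 distinguishes a count of 0 from larger counts. We now distinguish a count of $A$ from larger counts when $A$ is large. The combination of values of $h$ that does this is exponentially small, which explains why it plays no role in Sect. 4.

The cancellation comes from the classical pigeonhole solution of the Prouhet–Tarry–Escott problem; see [6]. We include the proof.

**Lemma 8.** *For every $d\ge16$ there is a polynomial $v$ of degree less than $d^3$, with coefficients in $\{-1,0,1\}$, such that $v(0)\ne0$ and $(x-1)^d$ divides $v(x)$.*

*Proof.* Let $Q=d^3$. Map each subset of $\{0,\dots,Q-1\}$ to the vector of its power sums of orders $0,\dots,d-1$. There are at most $(Q^d+1)^d\le(2Q)^{d^2}<2^Q$ such vectors, so two different subsets have the same one. The difference of their generating polynomials vanishes to order at least $d$ at 1. Divide it by the largest possible power of $x$. □

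This polynomial is the only advice that our reduction needs.

**Lemma 9.** *Let $A\ge64$ be an integer, $d=10A^2$, and $Q=d^3$. Take $v$ as in Lemma 8, write $v(x)^2=\sum_iw_ix^i$, and define*
$$H(y)=-\sum_iw_i\,h(y+i)\qquad(y\ge0).$$
*Then $H$ is decreasing and $H(y)\ge e^{-3y}/54$. Moreover, given $v$, one can find in time $\mathrm{poly}(A)$ a positive integer $\sigma<8Q$ such that*
$$H(\sigma(A+1))\le H(\sigma A)/A. \tag{3}$$

*Proof.* Since $\sum_iw_i=v(1)^2=0$, identity (2) gives
$$H(y)\ln2=\int_0^\infty e^{-\lambda y}\,v(e^{-\lambda})^2\,(1-e^{-\lambda})\,\frac{d\lambda}{\lambda^2}.$$
Thus $H$ is positive and decreasing. For $2\le\lambda\le3$ we have $e^{-\lambda}\le1/3$, and so $|v(e^{-\lambda})|\ge1-\sum_{i\ge1}3^{-i}=1/2$. This range alone contributes at least $e^{-3y}\cdot\frac14\cdot\frac23\cdot\frac19$, which proves the lower bound.

The function $\lambda\mapsto v(e^{-\lambda})$ vanishes to order at least $d$ at 0. Its $d$th derivative is bounded by $Q^{d+1}$ in absolute value for $\lambda\ge0$. Taylor's theorem gives $|v(e^{-\lambda})|\le Q^{d+1}\lambda^d/d!$. Using also $1-e^{-\lambda}\le\lambda$, we obtain
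$$H(y)\le\frac{Q^{2d+2}\,(2d-1)!}{(d!)^2\,y^{2d}\,\ln2}\le Q^2\Bigl(\frac{2Q}{y}\Bigr)^{2d}.$$
In particular, $H(8Q)\le d^6\,16^{-d}\le4^{-d}$.

Define $\sigma_0=2A$ and $\sigma_{i+1}=\lfloor\sigma_i(1+1/A)\rfloor$. Then $\sigma_{i+1}\ge\sigma_i(1+1/(2A))$, so the sequence at least doubles every $2A$ steps. Let $R$ be the first index with $\sigma_R\ge8Q$. We have
$$R\le2A\lceil\log(8Q)\rceil\le2A(14+6\log A),$$
which for $A\ge64$ implies $R\log A\le10A^2$.

Suppose that none of $\sigma_0,\dots,\sigma_{R-1}$ satisfies (3). Then, for each $i<R$,
$$H(\sigma_{i+1}A)\ge H(\sigma_i(A+1))>H(\sigma_iA)/A .$$
It follows that
$$4^{-d}\ge H(8Q)\ge H(\sigma_RA)\ge A^{-R}H(2A^2)\ge A^{-R}e^{-6A^2}/54 .$$
Taking logarithms gives $20A^2\le R\log A+9A^2+6\le19A^2+6$, a contradiction.

Finally, there are fewer than $2Q$ coefficients $w_i$, each of absolute value at most $Q$. At the integer arguments in question, $H$ is therefore the logarithm of a rational with $\mathrm{poly}(A)$ bits. So (3) can be tested exactly for every candidate $\sigma$. □

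**Theorem 4.** *Parent Assignment is LOGC₂-hard under polynomial-time many-one reductions with polynomial advice. The advice is one polynomial as in Lemma 8. The same reduction shows that Min Parent Assignment is LOGC₂-hard.*

*Proof.* Take an instance of Max Threshold of length $N_0$. Let $c_x$ have $M_x$ boxes, and let $\nu=\sum_x[c_x\ge\theta_x]$. Put $A=64N_0^3$, so that the advice depends only on $N_0$. Obtain $H$ and $\sigma$ from Lemma 9, and let $g=H(\sigma A)$.

For every $x$ and every integer $r$ with $\theta_x\le r\le M_x$, define
$$e_{x,r}=A+(c_x-r)^2=c_x^2+2r(M_x-c_x)+(A+r^2-2rM_x).$$
This is a counter. Indeed, $M_x-c_x$ is a sum of complements of boxes, and the last term is a constant that is at least $A-M_x^2\ge0$.

If $c_x(s)=r$, then $H(\sigma e_{x,r}(s))=g$. Otherwise $e_{x,r}(s)\ge A+1$, and so $0<H(\sigma e_{x,r}(s))\le g/A$. There are at most $2N_0^2\le A/4$ pairs $(x,r)$. Hence
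$$\Phi=-\sum_{x,r}H(\sigma e_{x,r})=\sum_{x,r}\sum_iw_i\,h(\sigma e_{x,r}+i)$$
is an $h$-sum of polynomial size that satisfies
$$-g\,(\nu+1/4)\le\Phi\le-g\,\nu .$$

Apply Lemma 6 to $\Phi$. Every optimal parent set has the form $S(s)$ for a maximizer $s$ of $\nu$. Moreover, $\mathrm{OPT}\le\kappa-gT$ for a positive instance, and $\mathrm{OPT}\ge\kappa-gT+3g/4$ for a negative one. Since $g\ge e^{-3\sigma A}/54$, a rational $t$ strictly between these numbers can be computed in polynomial time. □

### 5.2 Two Counting Quantifiers Suffice

The function $\beta$ is a linear combination of equality tests, but its coefficients are needed to polynomially many bits. We remove these large weights in two steps. Scaling reduces minimization to exact-value queries, as in [7]. Residues and sums of squares then reduce the weights, in the spirit of [8, 9]. Because $D$ has only quasi-polynomially many points, the quotients that must be guessed fit into $O(\log^2N)$ bits.

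**Lemma 10.** *Let $F=\sum_{i=1}^PW_iE_i$, where the $E_i$ are equality tests on $D$ and the $W_i$ are nonnegative integers in binary. Let $V$ be an integer in binary. With an oracle for Max Threshold, a zero-error algorithm running in expected polynomial time finds a point with $F(s)=V$ or reports that there is none.*

*Proof.* Choose a polynomially bounded $L\ge 1$ with $|F(s)-V|<2^L$ for all $s$. Draw $p_1,\dots,p_\ell$ independently and uniformly from the first $LN^4$ primes. A nonzero difference $F(s)-V$ has fewer than $L$ prime divisors. So the probability that some nonzero difference is divisible by all the $p_g$ is at most $|D|\,N^{-4\ell}\le1/2$.

Add coordinates $y_1,\dots,y_\ell\in\{0,\dots,P\}$, and let
$$\Psi(s,y)=\sum_{g=1}^{\ell}\Bigl(\sum_i(W_i\bmod p_g)E_i(s)-(V\bmod p_g)-p_gy_g\Bigr)^2 .$$
A point $s$ extends to a zero of $\Psi$ exactly when $F(s)\equiv V$ modulo every $p_g$.

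We have $y_g=\sum_rr\,[y_g=r]$. Each $[y_g=r]$ is a box $B$, and hence equals the equality test $[B=1]$. Thus $\Psi$ is a quadratic polynomial in equality tests with polynomially bounded coefficients, and Lemma 2(b) minimizes it.

If the minimum is positive, no point has $F(s)=V$. Otherwise, check the point found, and draw new primes if the check fails. The expected number of rounds is at most two. □

**Theorem 5.** *With an oracle for Max Threshold, Min Parent Assignment can be solved by a zero-error algorithm in expected polynomial time.*

*Proof.* For $u\in\{0,1\}^k$ and $0\le a,b\le m$, the equality test
$$E_{u,a,b}=[\,a_u+(m+1)b_u=a+(m+1)b\,]$$
indicates that $(a_u,b_u)=(a,b)$. Numbering these tests from 1 to $P$, we have $\beta=\sum_i\varphi_iE_i$, where $\varphi_i$ is the corresponding value $\varphi(a,b)$.

Each value of $\beta$ is the logarithm of a ratio of two positive integers that are at most $m^m$. Two different values thus differ by at least $\log(1+m^{-2m})\ge m^{-2m}$. Choose nonnegative integers $W_i$ within 1 of $3Pm^{2m}\varphi_i$, and let $F=\sum_iW_iE_i$. If $\beta(s)<\beta(s')$, then $F(s')-F(s)\ge3P-2P>0$. It therefore suffices to minimize $F$.

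Let $F_j=\sum_i\lfloor W_i/2^j\rfloor E_i$. Then $F_0=F$, the function $F_j$ is identically zero for some polynomially bounded $j$, and
$$2F_{j+1}\le F_j\le2F_{j+1}+P .$$
Once $\min F_{j+1}$ is known, only $P+1$ values remain possible for $\min F_j$. We test each by Lemma 10. Descending to $j=0$ gives a minimizer of $F$. □

Randomness and advice can both be built into circuits, so Theorems 2–5 have a common consequence.

**Corollary 2.** *For the MDL and AIC costs, polynomial-size circuits can find a parent set of cost*

- *at most $\rho\cdot\mathrm{OPT}$, for any fixed $\rho>1$, if and only if* LOGSNP ⊆ P/poly;
- *at most $\mathrm{OPT}+1$ if and only if* MAXLOGNP ⊆ P/poly;
- *exactly* OPT *if and only if* LOGC₂ ⊆ P/poly.

## 6 Two Familiar Problems Are Complete for the Counting Classes

We defined the two counting classes by generic problems. Both also have complete problems from learning theory. In each, the input is a 0-1 matrix with $m$ rows, an integer $k\le\log m$, and an integer $t$.

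- **Log Growth Function.** Are there at most $k$ columns on which the rows show at least $t$ different patterns?
- **Log Best Junta.** Is there a function of at most $k$ of the first $n-1$ columns that disagrees with the label on at most $t$ rows?

The first problem is V-C Dimension when $t=2^k$. Without the bound on $k$, it is known as Partial VC Dimension [10].

**Theorem 6.** *Under deterministic many-one reductions, Log Growth Function is MAXLOGNP-complete and Log Best Junta is LOGC₂-complete.*

*Proof.* The number of patterns is the number of nonempty cells, and the size of each cell is a counter. The least number of disagreements is $\sum_u\min(a_u,b_u)$, a combination of the tests $E_{u,a,b}$ with coefficients at most $m$. With Lemma 2, this proves both membership claims.

For the hardness of Log Growth Function, take an instance $c_1,\dots,c_q$ of Max Nonzero. Form the columns and main rows for these counters as in the proof of Lemma 6, without labels. The new matrix has all the box rows. It also has all $2^K$ rows that are constant on each group, except for the $q$ marked rows. Repeat a row if necessary so that $K\le\log m$, and allow $K$ columns.

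On $S(s)$, the constant rows show every pattern except those of the marked rows. The pattern of the marked row of $c_x$ appears exactly when $c_x(s)\ge1$. The total is therefore $2^K-q+\sum_x[c_x(s)\ge1]$. Any other set of at most $K$ columns misses a group, and shows at most $2^{K-1}+(W-q)<2^K-q$ patterns. So $t=2^K-q+T$ gives the reduction.

For the hardness of Log Best Junta, take an instance of Max Threshold with objective $\nu$. After discarding constant terms, we may assume $1\le\theta_x\le M_x$. We have
$$-[c\ge\theta]=\min(c,\theta-1)-\min(c,\theta).$$
By Lemma 1, $-\nu$ is thus a known constant plus a sum of terms $\min(c',\theta')$, where each $c'$ is a counter and $\theta'\ge1$.

Build the matrix from the proof of Lemma 6 for the counters $c'$, but repeat the marked row of $c'$ exactly $\theta'$ times and count these copies in $W$. Allow $K$ columns. On $S(s)$, the least number of disagreements is $\sum\min(c'(s),\theta')\le W$. A set that misses a group makes at least $4^K>W$ errors on the guard rows. So the optimum is a known constant minus $\max\nu$. □

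## 7 Concluding Remarks

We have characterized parent assignment for the MDL and AIC costs at three levels of precision. Since the results are equivalences, they also transfer algorithms. For example, an algorithm for Log Dominating Set that runs in time $n^{o(\log n)}$ would give a randomized $(1+\varepsilon)$-approximation in time $(mn)^{o(\log(mn))}$ for every fixed $\varepsilon>0$. Lampis and Vasilakis [11] have recently argued for seeking equivalences of this kind in place of one-directional lower bounds.

The closest earlier result is Koivisto's LOGSNP-hardness theorem [3], from which we took the use of repeated rows to make collisions expensive. Learning a whole network is NP-hard even with a constant bound on the number of parents [12]. In that case parent assignment is easy and the difficulty lies in acyclicity. Much of the later complexity analysis takes the local scores as input [13, 14], and so does not address the present problem.

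Flum, Grohe, and Weyer [15] extended LOGSNP and LOGNP to a hierarchy by alternating ordinary quantifiers. Majority and counting variants of the W-hierarchy have been studied in parameterized complexity [16, 17]. Our Sect. 3 follows Stockmeyer's principle that random sampling lets an existential oracle count approximately [18]. Cohen [19] used Laplace transforms to reduce concave frequency statistics to counting distinct elements in data streams, an idea close to Lemma 4.

Several questions remain. First, the advice in Theorem 4 would disappear if the polynomials of Lemma 8 could be found in polynomial time. We know of no such algorithm; a similar obstacle arises in the hardness of Reed–Solomon decoding [20]. Second, we do not know whether the upper bounds can be derandomized. Third, we have not shown that the classes differ, and doing so would imply P ≠ NP. Our theorems show that, up to randomness and advice, reducing one precision to a coarser one is the same as collapsing the corresponding classes. Finally, we have treated binary attributes and the full-multinomial model, as in [3]. For the NML and Bayesian costs, optimal parent sets need not have logarithmic size, so these costs fall outside our framework.
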